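# Completeness of Propositional Temporal Logic with One Induction per Eventuality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the completeness theorem for propositional linear-time temporal logic (PTL) with *next* and *eventually* over finite and infinite time. The usual completeness arguments apply the induction axiom once for each of exponentially many atoms. We show that, in the usual Hilbert system, a valid formula with $k$ eventualities needs at most $k$ instances of that axiom, and that some formulas need $k$. If the system is given the converse of its unfolding axiom for *henceforth*, one instance suffices.

The same proofs have optimal worst-case length when each propositional tautology counts as one line. For formulas with $n$ next-subformulas and $k\ge1$ eventualities, the worst-case number of lines is
$$\Theta\Bigl(\bigl(n+\log(k+2)\bigr)\,\frac{2^{n+k}}{n+k}\Bigr).$$
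The lower bound is unconditional and permits arbitrary intermediate formulas. We also give versions of the results for finite time, for *until*, and for past time with validity at the initial state.

## 1 Introduction

Temporal logic has been used for reasoning about programs since the work of Pnueli [10], and the axiom systems for its propositional version PTL are built around a principle of induction over time. Moszkowski [8] gives a hierarchical proof of completeness for such a system which covers both finite and infinite time. That theorem guarantees that a valid formula has a proof. We determine how much induction the proof needs and how long it has to be.

In [8], each *atom* (an assignment to the original and auxiliary variables) receives its own induction, which shows that time never leaves the set of atoms reachable from it. The argument therefore gives an exponential bound on the number of inductions. Each induction formula may itself list exponentially many atoms.

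Suppose that a valid formula has $n$ distinct subformulas of the form $\bigcirc A$ and $k$ of the form $\Diamond B$. We call the latter its *eventualities*. Put
$$t=n+k,\qquad \ell(n,k)=\bigl(n+\log_2(k+2)\bigr)\frac{2^{t}}{t+1}.$$
Let $\mathrm{Ax}$ be the system of [8], with the laws of normal modal logic supplied in full (see §3.2). Let $\mathrm{Ax}^+$ be its extension by the converse of the unfolding axiom for $\Box$. Table 1 lists our main results. In each system, a single proof attains the bounds on both inductions and lines.

| Measure | Worst case for $k\ge1$ | Where proved |
|---|---|---|
| Inductions in $\mathrm{Ax}$, over all $n$ | exactly $k$ | Theorems 11 and 14 |
| Inductions in $\mathrm{Ax}^+$, over all $n$ and $k$ | exactly 1 | Theorems 12 and 14 |
| Lines in either system | $\Theta(\ell(n,k))$ | Theorems 11, 12 and 20 |

*Table 1: The cost of completeness*

As in [8], any tautology may be written down in one step. The bounds on lines depend on this convention, and they are bounds in $n$ and $k$, not in the length of the formula. The bounds on inductions do not depend on it.

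Let us describe the main idea informally. Suppose that a formula $H$ is preserved from each state to the next, and that under $H$ a formula $R$ can change from true to false but not back. One would normally use induction to show that $R$ eventually becomes constant. We instead replace $H$ by
$$H\wedge\bigl(R\supset\Box(H\supset R)\bigr).$$
This formula is again preserved, it keeps $R$ constant, and a refutation of it yields a refutation of $H$. None of these three facts needs induction. By treating the bits of a rank in this way, we confine attention to a single strongly connected component of a graph without saying which one. A single induction then disposes of all the components which neglect a given eventuality.

### Structure of Presentation

Section 2 discusses earlier work. Section 3 describes PTL and the axiom systems. Section 4 associates a graph with a formula, and Section 5 uses it to prove completeness. Sections 6 and 7 give the lower bounds for inductions and lines, respectively. Section 8 treats finite time, *until* and past time. Section 9 contains some closing remarks.

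## 2 Background

Completeness for infinite time is due to Gabbay, Pnueli, Shelah and Stavi [1]. Lichtenstein and Pnueli [6] give a tableau-based treatment which includes past time. Pucella [11] and Moszkowski [8] admit finite as well as infinite time, and both use induction on sets of reachable atoms. Theorem 15 shows that our bound cannot be reached if the induction formulas are restricted to Boolean combinations of subformulas.

The closest precedent we know for counting inductions is Gentzen's theorem [2] that several inductions in arithmetic can be merged into one. Theorem 12 is a temporal counterpart, while Theorem 14 shows that such merging is impossible in $\mathrm{Ax}$.

Hrubeš [3] proves exponential lower bounds on the number of lines in K, S4 and related logics by counting modal steps. Jeřábek [4] surveys and extends this area. Hrubeš's bounds are in terms of formula length and concern logics with branching. We are not aware of earlier matching bounds for either of our measures in PTL.

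Several of our tools are standard. The analysis of strongly connected components in Section 4 is the usual one for tableaux [6]. Pairing a rank with a neglected eventuality comes from proof rules for fair termination [5]. Section 7 combines Shannon's counting argument [12], the fooling-set method, and the idea of a proof skeleton, which goes back to Parikh [9]. Apart from elementary normal modal logic, the only result we assume is Lupanov's bound [7]: every Boolean function of $r\ge1$ variables has a circuit with $O(2^r/r)$ gates.

## 3 Overview of PTL

### 3.1 Syntax and Semantics

Formulas are built from propositional variables and $\mathit{true}$ using $\neg$, $\vee$, $\bigcirc$ and $\Diamond$. The other Boolean connectives, including implication $\supset$, are abbreviations.

An *interval* is a nonempty finite or infinite sequence of *states*, which assign truth values to the variables. The formula $\bigcirc X$ holds at a position if there is a next position and $X$ holds there. The formula $\Diamond X$ holds if $X$ holds at the present position or a later one. A formula is *valid* if it holds at every position of every interval. We use the abbreviations
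$$\Box X:=\neg\Diamond\neg X,\qquad \odot X:=\neg{\bigcirc}\neg X\ \text{ (weak next)},$$
$$\mathit{more}:=\bigcirc\mathit{true},\qquad \mathit{finite}:=\Diamond\neg\mathit{more}.$$

A *Boolean valuation* gives arbitrary truth values to variables and to formulas whose main operator is temporal, and respects the Boolean connectives. A *tautology* is a formula true under every Boolean valuation. If $S$ is a tuple of formulas, then $\bigcirc S$ denotes the result of applying $\bigcirc$ to each entry.

### 3.2 Axiom Systems

The system $\mathrm{Ax}$ has the following axiom schemes.

| Name | Scheme |
|---|---|
| A1 | $\Box(X\supset Y)\supset(\Box X\supset\Box Y)$ |
| A2 | $\bigcirc X\supset\odot X$ |
| A3 | $\odot(X\supset Y)\supset(\odot X\supset\odot Y)$ |
| A4 | $\Box X\supset X\wedge\odot\Box X$ |
| A5 | $\Diamond X\equiv\neg\Box\neg X$ and $\bigcirc X\equiv\neg{\odot}\neg X$ |
| $\mathrm{Ind}(X)$ | $\Box(X\supset\odot X)\supset(X\supset\Box X)$ |

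Its rules allow us to write down any tautology, to use modus ponens, and to infer $\Box X$ or $\odot X$ from $X$. The system $\mathrm{Ax}^+$ has the further scheme
$$X\wedge\odot\Box X\supset\Box X.\tag{A6}$$

**Definition 1 (Cost of a Proof).** A proof is a sequence of formulas, called *lines*, each justified by an axiom or rule. Its *inductions* are the lines justified by $\mathrm{Ind}$. We write $\vdash_0X$ if $X$ has an $\mathrm{Ax}$-proof without inductions.

**Remark 2.** The table of PTL axioms in [8] states A3 for $\bigcirc$ and omits A5 and the rule for $\odot$. The argument there nevertheless uses all the valid laws of $\bigcirc$ and the duality of $\Diamond$ and $\Box$, so we include them. Some addition is necessary. Consider a Boolean valuation which gives $\Diamond A$ the value of $A$ and makes $\bigcirc A$ true just when $A$ is the formula $\neg\mathit{true}$. It satisfies every theorem of the printed system, but falsifies the valid formula $\neg{\bigcirc}\neg\mathit{true}$.

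### 3.3 Reasoning without Induction

A tautological consequence of $r$ earlier lines costs $r+1$ further lines. Any substitution instance of a fixed theorem or derived rule costs a constant number of lines. In particular, $\Box$ and $\odot$ are monotone and distribute over conjunction at constant cost and without induction. Elementary modal reasoning with A2 also gives
$$\vdash_0\bigcirc X\equiv\mathit{more}\wedge\odot X,\qquad
\vdash_0\bigcirc\neg X\equiv\mathit{more}\wedge\neg{\bigcirc}X,$$
$$\vdash_0\bigcirc(X\vee Y)\equiv\bigcirc X\vee\bigcirc Y.$$

Our circuits have gates $\mathit{true}$, $\neg$ and $\vee$. If $c$ is a node of a circuit, then $c(S)$ is the formula obtained by unfolding the circuit below $c$ and putting the formulas of $S$ at its inputs.

**Lemma 3.** *For a circuit with $g$ nodes, the theorems*
$$\vdash_0\mathit{more}\supset\bigl(\bigcirc c(S)\equiv c(\bigcirc S)\bigr),$$
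*for all nodes $c$, can be proved in a total of $O(g)$ lines.*

*Proof.* For an input or the constant $\mathit{true}$, the formula is a tautology. For any other gate it is a tautological consequence of the formulas for the gate's arguments and one of the last two equivalences above. ∎

The next lemma is the device described in the introduction.

**Lemma 4 (Freezing a Bit).** *Let $H'$ be $H\wedge(R\supset\Box(H\supset R))$. The following derivations take $O(1)$ lines and no inductions.*

*(a) From $H\supset\odot H$ and $H\wedge\neg R\supset\odot\neg R$, derive $H'\supset\odot H'$ and $H'\wedge R\supset\odot R$.*

*(b) From $\neg H'$, derive $\neg H$.*

*Proof.* (a) The premises give $H'\wedge\neg R\supset\odot(H\wedge\neg R)$. Since $H\wedge\neg R\supset H'$ is a tautology, we obtain $H'\wedge\neg R\supset\odot H'$.

Now let $Q$ be $H\wedge\Box(H\supset R)$. The implication $H'\wedge R\supset Q$ is a tautology. The first premise and A4 give $Q\supset\odot Q$, and A4 gives $Q\supset H'\wedge R$. Hence $H'\wedge R\supset\odot(H'\wedge R)$. Both conclusions follow.

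(b) The formula $\neg H'$ tautologically implies $H\supset R$. Generalisation gives $\Box(H\supset R)$, and so $H\supset H'$. Hence $\neg H$. ∎

## 4 The Transition Graph of a Formula

Fix a formula $X$. Let its next-subformulas be $\bigcirc A_1,\dots,\bigcirc A_n$ and its eventualities be $D_j=\Diamond B_j$ for $1\le j\le k$. Put
$$S=(X,A_1,\dots,A_n,D_1,\dots,D_k).$$
The *type* of an interval is the vector of truth values of $S$ at its first position.

**Definition 5 (Transition Graph).** The vertices are the vectors in $\{0,1\}^{t+1}$, with one coordinate for each entry of $S$. A state $a$ and a vertex $s'$ determine a value $\mathrm{val}(Y)$ for each subformula $Y$ of $X$:

- Variables are read from $a$, and Boolean connectives have their usual meaning.
- $\mathrm{val}(\bigcirc A_i)$ is the coordinate of $s'$ for $A_i$.
- $\mathrm{val}(D_j)$ is the disjunction of $\mathrm{val}(B_j)$ and the coordinate of $s'$ for $D_j$.

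For each such $a$ and $s'$ there is an edge labelled $a$ from $\mathrm{val}(S)$ to $s'$. This edge *postpones* $j$ if $\mathrm{val}(D_j)=1$ and $\mathrm{val}(B_j)=0$. An edge is *internal* if its ends lie in the same strongly connected component. A vertex is *real* if it is the type of some interval, and *bad* otherwise.

**Lemma 6.** *If the target of an edge is real or is the zero vector, then its source is real.*

*Proof.* Let the label be $a$. If the target is the type of $\sigma$, the source is the type of $a\sigma$. If the target is zero, the source is the type of the one-state interval $a$. Both statements follow by induction on subformulas. ∎

Thus a component consists either wholly of real vertices or wholly of bad ones.

**Lemma 7.** *If a bad component has an internal edge, then there is some $j$ which all its internal edges postpone.*

*Proof.* Otherwise the component has a nonempty closed walk which contains, for each $j$, an edge that does not postpone $j$. Repeat this walk forever. Let $\sigma$ be the sequence of labels, and let $\mathrm{val}_i$ belong to the $i$-th edge.

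We show by induction on a subformula $Y$ that $\mathrm{val}_i(Y)$ is the truth value of $Y$ at position $i$ of $\sigma$. The Boolean cases are immediate. As consecutive edges share a vertex,
$$\mathrm{val}_i(\bigcirc A_l)=\mathrm{val}_{i+1}(A_l),\qquad
\mathrm{val}_i(D_j)=\mathrm{val}_i(B_j)\vee\mathrm{val}_{i+1}(D_j).$$
The first equation settles the case of $\bigcirc A_l$. By the second, if $B_j$ holds at or after position $i$, then $\mathrm{val}_i(D_j)=1$. Conversely, suppose that $\mathrm{val}_i(D_j)=1$ and $B_j$ never holds from $i$ onwards. Then every edge from $i$ onwards postpones $j$, contrary to the choice of the walk.

The first vertex of the walk is therefore the type of $\sigma$, a contradiction. ∎

For each bad component with an internal edge, choose one such $j$ and call it the *colour* of the component's vertices. All other vertices have colour 0.

For a vertex $s$, let $d(s)$ be its last $k$ coordinates. Let $r(s)$ be the number of vertices other than $s$ which are reachable from $s$ and have the same value of $d$. Then $r(s)<2^{n+1}$. The *rank* of $s$ is the string of $h=t+1$ bits consisting of $d(s)$ followed by $r(s)$ in binary, most significant bit first.

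**Lemma 8.** *The rank never increases lexicographically along an edge. If it is unchanged, the edge is internal.*

*Proof.* For an edge from $s$ to $s'$, Definition 5 gives $d(s')\le d(s)$ in every coordinate. If $d(s')\ne d(s)$, the rank decreases. Otherwise consider just the vertices with this value of $d$. Those reachable from $s'$, including $s'$, form a subset of those reachable from $s$, including $s$. Hence $r(s')\le r(s)$. Equality makes the two sets equal, so that $s$ is reachable from $s'$. ∎

## 5 Axiomatic Completeness

### 5.1 Some Basic Lemmas

Take a circuit which, given a vertex, computes whether it is bad, the $h$ bits of its rank, and for each $j\ge1$ whether its colour is $j$. Applying these outputs to $S$ gives formulas
$$\mathit{Bad},\qquad R_1,\dots,R_h,\qquad C_1,\dots,C_k.$$

The circuit can be chosen with $O(\ell(n,k))$ nodes. Indeed, the bits of $d$ are inputs. Badness, the bits of $r$ and the binary digits of the colour amount to $O(n+\log(k+2))$ Boolean functions of $t+1$ variables, and Lupanov's bound applies to each. Decoding the colour takes $O(k\log(k+2))$ further gates.

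We also use the abbreviations
$$\mathit{Fix}:=\bigwedge_{j\le k}\bigl(D_j\equiv(B_j\vee\bigcirc D_j)\bigr),\qquad
E_i:=\bigwedge_{l\le i}(\bigcirc R_l\equiv R_l).$$
By A4, A5 and the monotonicity of $\odot$, the $j$-th conjunct of $\mathit{Fix}$ follows in $O(1)$ lines, without induction, from
$$\neg B_j\wedge\odot\Box\neg B_j\supset\Box\neg B_j.\tag{1}$$
We have not yet proved (1), so for now $\mathit{Fix}$ is carried as a hypothesis.

**Lemma 9.** *The following formulas, for all $1\le i\le h$ and $1\le j\le k$, can be proved in a total of $O(\ell(n,k))$ lines without induction:*
$$\mathit{Fix}\wedge\mathit{Bad}\supset\mathit{more}\wedge\bigcirc\mathit{Bad},\tag{2}$$
$$\mathit{Fix}\wedge\mathit{Bad}\wedge E_{i-1}\wedge\neg R_i\supset\neg{\bigcirc}R_i,\tag{3}$$
$$\mathit{Fix}\wedge\mathit{Bad}\wedge E_h\supset C_1\vee\dots\vee C_k,\tag{4}$$
$$\mathit{Fix}\wedge\mathit{Bad}\wedge E_h\supset(\bigcirc C_j\equiv C_j)\wedge(C_j\supset D_j\wedge\neg B_j).\tag{5}$$

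*Proof.* Let $\Lambda$ be the conjunction of the theorems of Lemma 3 for the circuit's outputs and the theorems $\bigcirc Y\supset\mathit{more}$ for the entries $Y$ of $S$. It has a proof of the required kind. We show that (2)–(5) are tautological consequences of $\Lambda$.

Let $v$ be a Boolean valuation satisfying $\Lambda$, $\mathit{Fix}$ and $\mathit{Bad}$. Let $a$ be its restriction to the variables, and put $s=v(S)$ and $s'=v(\bigcirc S)$. Since $v$ satisfies $\mathit{Fix}$, it agrees on the subformulas of $X$ with the function $\mathrm{val}$ determined by $a$ and $s'$. Hence $a$ labels an edge from $s$ to $s'$.

The vertex $s$ is bad, so $s'$ is bad and nonzero by Lemma 6. Therefore $v$ satisfies $\mathit{more}$. By $\Lambda$, the values of $\bigcirc\mathit{Bad}$, $\bigcirc R_i$ and $\bigcirc C_j$ are the circuit's outputs on $s'$. This gives (2), and the first part of Lemma 8 gives (3).

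If $v$ also satisfies $E_h$, the edge is internal by Lemma 8. Its ends then have the same nonzero colour, and the edge postpones that colour. This gives (4) and (5). ∎

We now freeze all the bits of the rank.

**Lemma 10.** *There is a formula $Z$ with the following properties.*

*(a) The theorems $\vdash_0Z\supset\odot Z$ and $\vdash_0Z\supset\mathit{Fix}\wedge\mathit{Bad}\wedge E_h$ can be proved in $O(\ell(n,k))$ lines.*

*(b) From $\neg Z$ and $\mathit{Fix}$ we can derive $\neg\mathit{Bad}$ in $O(h)$ lines without induction.*

*Proof.* Define
$$H_0:=\mathit{Bad}\wedge\Box\mathit{Fix},\qquad
H_i:=H_{i-1}\wedge\bigl(R_i\supset\Box(H_{i-1}\supset R_i)\bigr),\qquad Z:=H_h.$$
For $i=0,\dots,h$ in turn we prove
$$H_i\supset\odot H_i\qquad\text{and}\qquad H_i\supset\mathit{Fix}\wedge\mathit{Bad}\wedge E_i.\tag{6}$$
For $i=0$, use (2), A2 and A4.

Suppose that (6) has been proved for $i-1$. By (3) we have $H_{i-1}\wedge\neg R_i\supset\neg{\bigcirc}R_i$, whose consequent is equivalent to $\odot\neg R_i$ by A5. Lemma 4(a) then yields $H_i\supset\odot H_i$ and $H_i\wedge R_i\supset\odot R_i$. Since $H_i$ implies $\mathit{more}$ by (2), we get $H_i\supset(\bigcirc R_i\equiv R_i)$. This proves (6) for $i$ in $O(1)$ further lines, and (a) follows.

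For (b), apply Lemma 4(b) $h$ times to pass from $\neg H_h$ to $\neg H_0$. Generalising $\mathit{Fix}$ to $\Box\mathit{Fix}$ then gives $\neg\mathit{Bad}$. ∎

### 5.2 Completeness with Few Inductions

In the next proof, the $j$-th induction both establishes (1) and eliminates the colour $j$.

**Theorem 11 (Completeness with One Induction per Eventuality).** *Every valid formula $X$ with $n$ next-subformulas and $k$ eventualities has an $\mathrm{Ax}$-proof with at most $k$ inductions and $O(\ell(n,k))$ lines.*

*Proof.* Begin with the proofs given by Lemmas 9 and 10(a). For $1\le j\le k$ put
$$Y_j:=(Z\wedge C_j)\ \vee\ (\neg B_j\wedge\odot\Box\neg B_j).$$
By Lemma 10(a), (5) and A2, the first disjunct implies $\odot(Z\wedge C_j)$ and $\neg B_j$. By A4 and monotonicity, the second disjunct implies $\odot(\neg B_j\wedge\odot\Box\neg B_j)$. Hence
$$\vdash_0Y_j\supset\odot Y_j,\qquad \vdash_0Y_j\supset\neg B_j.$$
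Generalise the first of these and apply $\mathrm{Ind}(Y_j)$ to obtain $Y_j\supset\Box Y_j$. The second then gives
$$Y_j\supset\Box\neg B_j.\tag{7}$$

Taking the second disjunct of $Y_j$ in (7), we obtain (1). Having done this for every $j$, we derive $\mathit{Fix}$.

Taking the first disjunct, we obtain $Z\wedge C_j\supset\Box\neg B_j$. But (5) gives $Z\wedge C_j\supset\Diamond B_j$, so $\neg(Z\wedge C_j)$ follows by A5. Having done this for every $j$, we derive $\neg Z$ from (4).

Lemma 10(b) now yields $\neg\mathit{Bad}$. Since $X$ is valid, every real vertex has first coordinate 1. Therefore $\neg\mathit{Bad}\supset X$ is a tautology, and $X$ follows.

The only inductions are $\mathrm{Ind}(Y_1),\dots,\mathrm{Ind}(Y_k)$. We have added $O(t+1)$ lines to the proofs from the two lemmas. ∎

When A6 is available, we can freeze the colour as well as the rank.

**Theorem 12 (Completeness with a Single Induction).** *Every valid formula with $n$ next-subformulas and $k$ eventualities has an $\mathrm{Ax}^+$-proof with at most one induction and $O(\ell(n,k))$ lines.*

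*Proof.* Formula (1) is now an axiom, so $\mathit{Fix}$ needs no induction. As before, it suffices to prove $\neg Z$. Put
$$Z_0:=Z,\qquad Z_j:=Z_{j-1}\wedge\bigl(C_j\supset\Box(Z_{j-1}\supset C_j)\bigr).$$
Each $Z_j$ tautologically implies the earlier ones. By Lemma 10(a), (5) and A5 we have $Z_{j-1}\wedge\neg C_j\supset\odot\neg C_j$. Thus $k$ uses of Lemma 4(a) give $Z_k\supset\odot Z_k$. The one induction $\mathrm{Ind}(Z_k)$ gives $Z_k\supset\Box Z_k$.

For each $j$, the formula $Z_k\wedge C_j$ now implies both $\Box Z_{j-1}$ and $\Box(Z_{j-1}\supset C_j)$. It therefore implies $\Box(Z\wedge C_j)$ and, by (5), $\Box\neg B_j$. By (5) it also implies $\Diamond B_j$. Hence $\neg(Z_k\wedge C_j)$ for every $j$, and (4) gives $\neg Z_k$.

Finally, $k$ uses of Lemma 4(b) give $\neg Z$. These steps take $O(k+1)$ lines. ∎

## 6 Lower Bounds on the Number of Inductions

We use models which satisfy every axiom except possibly induction.

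**Definition 13 (Structures).** A *structure* consists of a set of worlds, a state for each world, a partial function $f$ on worlds, and a set of worlds $\Sigma(w)$ for each world $w$. We require $w\in\Sigma(w)$, and $\Sigma(f(w))\subseteq\Sigma(w)$ whenever $f(w)$ is defined. The formula $\bigcirc Y$ holds at $w$ if $f(w)$ is defined and satisfies $Y$. The formula $\Diamond Y$ holds at $w$ if some member of $\Sigma(w)$ satisfies $Y$.

Axioms A1–A5 hold at all worlds of a structure, and the rules preserve truth at all worlds. Consequently, if the inductions of an $\mathrm{Ax}$-proof hold throughout a structure, so does its conclusion.

Call a structure *full* if $f$ is total and every $\Sigma(w)$ contains all the worlds. Full structures also satisfy A6, so for them the same observation applies to $\mathrm{Ax}^+$.

**Theorem 14.** *For every $k\ge1$, each $\mathrm{Ax}$-proof of the valid formula*
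$$\bigwedge_{j\le k}\bigl(\Diamond p_j\supset p_j\vee\bigcirc\Diamond p_j\bigr)$$
*has at least $k$ inductions. Furthermore, some valid formula has no $\mathrm{Ax}^+$-proof without induction.*

*Proof.* Suppose that a proof uses just $\mathrm{Ind}(Y_1),\dots,\mathrm{Ind}(Y_m)$, where $m<k$. For $a\in\{0,1\}^k$, let $w_a$ be a world with $f(w_a)=w_a$ and $\Sigma(w_a)=\{w_a\}$. Its state gives $p_1,\dots,p_k$ the values $a$ and makes all other variables false.

Since $2^m<2^k$, there are $a\ne b$ such that $w_a$ and $w_b$ agree on every $Y_i$. After exchanging them if necessary, there is a $j$ with $a_j=0$ and $b_j=1$. Form a structure from $w_a$, $w_b$ and a third world $w$ which has the same state as $w_a$, with
$$f(w)=w_a,\qquad\Sigma(w)=\{w,w_a,w_b\}.$$

Every instance of induction holds at $w_a$ and $w_b$, because $\Box Y$ and $Y$ agree there. Suppose that $Y_i$ and $\Box(Y_i\supset\odot Y_i)$ hold at $w$. Then $Y_i$ holds at $w_a$ and hence at $w_b$, so $\Box Y_i$ holds at $w$. Thus all $m$ inductions hold throughout the structure. However, $w$ satisfies $\Diamond p_j$ and falsifies both $p_j$ and $\bigcirc\Diamond p_j$, a contradiction.

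For the second statement, take a full structure with two worlds, each fixed by $f$, and let $p$ hold at exactly one. The valid formula $\mathrm{Ind}(p)$ fails at that world. ∎

The induction formulas of Section 5 contain temporal subformulas which do not occur in $X$. The next theorem shows that this cannot be avoided.

**Theorem 15.** *For every $n\ge1$ there is a valid formula $X$ with $n$ next-subformulas and two eventualities for which the following holds. If an $\mathrm{Ax}^+$-proof of $X$ applies induction only to Boolean combinations of subformulas of $X$, then it has at least $n$ inductions.*

*Proof.* Read $p=(p_1,\dots,p_n)$ and $\bigcirc p$ as binary numbers, and express comparisons between them by Boolean formulas. Put
$$T:=(q\wedge p<\bigcirc p)\vee(\neg q\wedge p=\bigcirc p),\qquad X:=\Diamond\neg(T\wedge\Diamond q).$$
The formula $T\wedge\Diamond q$ fails at the last position of a finite interval. If it held throughout an infinite interval, then $p$ would increase infinitely often and never decrease. Hence $X$ is valid.

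Suppose that the induction formulas are $Y_1,\dots,Y_m$, where $m<n$. Each is a Boolean function of $(p,\bigcirc p,q,\Diamond q,X)$. There are numbers $\alpha<\beta$ such that every $Y_i$ has the same value on $(\alpha,\alpha,0,1,0)$ as on $(\beta,\beta,0,1,0)$. Take the following full structure.

| World | $w_1$ | $w_2$ | $w_3$ | $w_4$ |
|---|---|---|---|---|
| $p$ | $\alpha$ | $\alpha$ | $\alpha$ | $\beta$ |
| $q$ | 0 | 0 | 1 | 0 |
| $f$ | $w_1$ | $w_3$ | $w_4$ | $w_4$ |

Here $T\wedge\Diamond q$ is true everywhere, so $X$ is false everywhere. Each $Y_i$ has the same value at $w_1$, $w_2$ and $w_4$. If it also has that value at $w_3$, it is constant and $\mathrm{Ind}(Y_i)$ holds. Otherwise $Y_i\supset\odot Y_i$ fails at $w_2$ or $w_3$, and $\mathrm{Ind}(Y_i)$ holds vacuously. So all the inductions hold everywhere, a contradiction. ∎

## 7 Lower Bounds on the Number of Lines

The bound in this section does not depend on the choice of axioms.

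**Definition 16 (Schematic Systems).** A *schematic system* permits all tautologies and all substitution instances of finitely many rules. An axiom counts as a rule without premises. Each rule must be sound in the following sense: if its premises hold at all positions of an interval, so does its conclusion.

Both $\mathrm{Ax}$ and $\mathrm{Ax}^+$ are schematic.

### 7.1 Mixing Two Proofs

Fix a schematic system and a formula $P(z)$ with a distinguished variable $z$. Let $\Delta$ be a finite set of formulas which is closed under subformulas and contains the other variables of $P$. We consider proofs of formulas $P(G)$, where $G$ is a Boolean combination of members of $\Delta$.

**Definition 17 (Skeletons).** In a proof of $P(G)$, the following formulas are *marked*:

- the lines;
- the members of $\Delta$, and the formulas $Q(G)$ for subformulas $Q$ of $P$;
- for each use of a rule with substitution $\theta$, the formulas $\theta(Q)$ for subformulas $Q$ of the rule.

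List the distinct marked formulas as $F_1,\dots,F_M$ in order of nondecreasing length. An index $i$ is *open* if $F_i$ is not a variable and all its immediate subformulas are marked. The *skeleton* records:

- the number $M$ and the indices of the tautologies;
- each open index, together with its formula's main connective and the indices of the operands;
- the index of each member of $\Delta$, and the index of $Q(G)$ for each subformula $Q$ of $P$.

Let $b$ be a variable which occurs in neither $P$ nor $\Delta$. The *mixture* of $G$ and $G'$ is the formula
$$G\diamond G':=(b\wedge G)\vee(\neg b\wedge G').$$

**Lemma 18.** *If $P(G)$ and $P(G')$ have proofs with the same skeleton, then $P(G\diamond G')$ is valid.*

*Proof.* Let the two lists be $F_i$ and $F'_i$, and fix an interval. For a position $x$, let $F_i^x$ be $F_i$ if $b$ holds at $x$, and $F'_i$ otherwise. We define sets $N_i$ of positions by recursion on $i$.

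If $i$ is open and its connective is temporal, obtain $N_i$ by applying the semantics of that operator to the sets of its operands. Otherwise put $x\in N_i$ iff $v_x(F_i^x)=1$. Here $v_x$ is the following Boolean valuation:

- Variables have their values at $x$.
- If $j$ is open with a temporal connective, then $F_j^x$ is true iff $x\in N_j$.
- Every other formula with a temporal main operator is false.

The recursion is well founded because marked proper subformulas occur earlier in the lists. In both cases, $x\in N_i$ iff $v_x(F_i^x)=1$.

Since the skeletons agree, two facts follow. First, at every open index, $N_i$ is obtained from the sets of the operands by the semantics of the connective. Second, if $F_i$ is a tautology, then $N_i$ contains all positions.

Write $N(F_i)$ for $N_i$. We claim that $N(F)$ contains all positions for every line $F$ of the first proof, and argue by induction along that proof. Tautologies have been dealt with. For a use of a rule with substitution $\theta$, let each variable $y$ of the rule hold exactly on $N(\theta(y))$. By the first fact, each subformula $Q$ of the rule then holds exactly on $N(\theta(Q))$. The premises hold everywhere, so the conclusion does as well. In particular, $N(P(G))$ contains all positions.

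The members of $\Delta$ have the same indices in both lists. By induction on their structure, their sets $N$ are their actual truth sets, and each $v_x$ gives them their actual values at $x$. Hence $N(G)$ is the truth set of $G\diamond G'$. By the first fact again, $N(P(G))$ is the truth set of $P(G\diamond G')$. ∎

**Lemma 19.** *Let $J\ge2$. Suppose that there are at least $2^J$ choices of $G$ such that $P(G\diamond G')$ is invalid for any two different choices. Then for some choice, $P(G)$ has no proof with fewer than $\varepsilon J/\log J-|\Delta|$ lines. Here $\varepsilon>0$ depends only on the system and $P$.*

*Proof.* Suppose that every $P(G)$ has a proof with at most $m$ lines. Each such proof has at most $M_0=O(m+|\Delta|)$ marked formulas, so there are at most $2^{O(M_0\log M_0)}$ possible skeletons. By Lemma 18, different choices have different skeletons. Thus $J=O(M_0\log M_0)$, which gives $M_0=\Omega(J/\log J)$. ∎

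### 7.2 Hard Formulas

The circuit of Section 5 computed a rank and a colour. We give one family of hard formulas for each.

**Theorem 20.** *For every schematic system there is a constant $c>0$ such that, for all $n\ge0$ and $k\ge1$, some valid formula with at most $n$ next-subformulas and at most $k$ eventualities has no proof with fewer than $c\,\ell(n,k)$ lines.*

*Proof.* Every proof has at least one line, so we may assume that $t$ is large. Take
$$P(z):=\Diamond\neg z,\qquad q=(q_1,\dots,q_{k-1}),\qquad D=(\Diamond q_1,\dots,\Diamond q_{k-1}).$$
On an infinite interval, the value of $D$ is eventually constant. In both families below, $\Delta$ consists of the subformulas of $\mathit{more}$, $\bigcirc p$ and $D$, and so has $O(t)$ members.

*First family, for $n\ge2$.* Let $p=(p_1,\dots,p_{n-1})$. For each $d\in\{0,1\}^{k-1}$ choose a strict linear order $<_d$ on $\{0,1\}^{n-1}$. Let $G$ be a Boolean combination expressing
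$$\mathit{more}\ \wedge\ p<_D\bigcirc p.$$
This fails at the end of a finite interval. It cannot hold throughout an infinite interval, since a finite order has no infinite ascending chain. Hence $P(G)$ is valid.

Two different choices have $\alpha<_d\beta$ and $\beta<'_d\alpha$ for some $d$, $\alpha$ and $\beta$. Take an infinite interval on which $q$ is always $d$ and $p$ alternates between $\alpha$ and $\beta$. Let $b$ hold exactly where $p=\alpha$. Then $G\diamond G'$ holds everywhere, so $P(G\diamond G')$ is invalid. For this family we can take
$$J=2^{k-1}\log_2\bigl((2^{n-1})!\bigr)=\Omega(n2^t).$$

*Second family, for $k\ge3$.* Let $p=(p_1,\dots,p_n)$. For each $\alpha\in\{0,1\}^n$ and each nonzero $d\in\{0,1\}^{k-1}$, choose an index $\gamma(\alpha,d)$ at which $d$ has a 1. Let $G$ be a Boolean combination expressing
$$\bigcirc p=p\ \wedge\ D\ne0\ \wedge\ \neg q_{\gamma(p,D)}.$$
At the end of a finite interval we have $D=q$, so $G$ fails there. If $G$ held throughout an infinite interval, then $\gamma(p,D)$ would eventually have a constant value $j$. From then on, both $\Diamond q_j$ and $\neg q_j$ would always hold, which is impossible. Hence $P(G)$ is valid.

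Two different choices give different indices $j$ and $j'$ for some $(\alpha,d)$. Take an infinite interval on which $p$ is always $\alpha$. Let $q$ alternate between $d$ with bit $j$ cleared and $d$ with bit $j'$ cleared, and let $b$ hold exactly at positions of the first kind. Then $D=d$ everywhere and $G\diamond G'$ holds everywhere. If $|d|$ denotes the number of ones in $d$, we can take
$$J=2^n\sum_{d\ne0}\log_2|d|=\Omega(2^t\log k).$$

In both families, $P(G)$ has at most $n$ next-subformulas and at most $k$ eventualities. Use the first family if $k\le2$, the second if $n\le1$, and the larger one otherwise. In every case $J=\Omega((n+\log(k+2))2^t)$, and Lemma 19 gives the result. ∎

## 8 Some Additional Features

### 8.1 Finite Time

On finite intervals no rank or colour is needed, and the optimal proofs are shorter.

**Theorem 21.** *Let $X$ have $t\ge1$ temporal subformulas, of which $k$ are eventualities. If $X$ holds on all finite intervals, then $\mathit{finite}\supset X$ has an $\mathrm{Ax}$-proof with at most $k+1$ inductions and $O(2^t/t)$ lines. Every schematic system needs $\Omega(2^t/t)$ lines for such implications in the worst case.*

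*Proof.* Call a vertex real only if it is the type of a finite interval. Lemma 6 still holds. Hence so does (2), whose proof now needs a circuit for $\mathit{Bad}$ alone and takes $O(2^t/t)$ lines.

Induction on $\neg B_j\wedge\odot\Box\neg B_j$ proves (1), so $k$ inductions give $\mathit{Fix}$. Then (2) and $\mathrm{Ind}(\mathit{Bad})$ give $\mathit{Bad}\supset\Box\mathit{more}$. Therefore $\mathit{finite}\supset\neg\mathit{Bad}$, and $\neg\mathit{Bad}\supset X$ is a tautology.

For the lower bound, let $p$ consist of $t-2$ variables. For each Boolean function $g$ of $t-2$ arguments, take
$$P(z):=\mathit{finite}\supset\bigl(\neg q\wedge\bigcirc q\supset(\bigcirc z\equiv z)\bigr),$$
$$G:=(q\wedge g(p))\vee(\neg q\wedge g(\bigcirc p)).$$
The consequent of $P(G)$ is valid and has at most $t$ temporal subformulas. Suppose that $g(\alpha)\ne g'(\alpha)$. Take a two-state interval in which $q$ and $b$ hold only in the second state, where also $p=\alpha$. It falsifies $P(G\diamond G')$. Lemma 19 therefore applies with $J=2^{t-2}$. ∎

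### 8.2 The Operator *until*

The formula $A\,\mathcal U\,B$ holds at a position if $B$ holds there or later, and $A$ holds from the present position up to, but not necessarily including, that one. Add to both systems the axioms
$$A\,\mathcal U\,B\equiv B\vee\bigl(A\wedge\bigcirc(A\,\mathcal U\,B)\bigr),\qquad A\,\mathcal U\,B\supset\Diamond B.$$
Until-subformulas now count as eventualities.

**Theorem 22.** *With until, every valid formula with $t$ temporal subformulas and $k$ eventualities has a proof with $O(2^t)$ lines and at most $k$ inductions, or at most one induction if A6 is available. The bounds on inductions are exact in the worst case, and the bound on lines is optimal up to a constant factor.*

*Proof.* If $D_j$ is $A\,\mathcal U\,B_j$, use the first new axiom as its clause in Definition 5 and as its conjunct of $\mathit{Fix}$. Lemma 6 is unchanged. In Lemma 7 the second equation becomes
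$$\mathrm{val}_i(D_j)=\mathrm{val}_i(B_j)\vee\bigl(\mathrm{val}_i(A)\wedge\mathrm{val}_{i+1}(D_j)\bigr).$$
Together with the existence of infinitely many edges which do not postpone $j$, this again forces the correct truth values.

Take the rank of a vertex to be the number of other vertices reachable from it, written with $t+1$ bits. The comparison of reachable sets in Lemma 8 still applies. The circuit now has $O(2^t)$ nodes. Section 5 carries over, with the second new axiom supplying $D_j\supset\Diamond B_j$.

For the lower bounds on inductions, interpret $\mathcal U$ in a structure along the sequence $w,f(w),f(f(w)),\dots$. This sequence lies in $\Sigma(w)$, so both new axioms hold and the proof of Theorem 14 applies. Lemma 18 does not depend on which temporal operators are present, so Theorem 20 with $k=1$ gives $\Omega(2^t)$ lines. ∎

### 8.3 Past Time

We further add the strong previous operator $\ominus$ and the operator *since*, written $\mathcal S$, with a bounded past. Put $\mathit{first}:=\neg{\ominus}\mathit{true}$. The additional axioms are
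$$\mathit{more}\supset(\bigcirc{\ominus}A\equiv A),\qquad \ominus A\supset\neg\mathit{first},$$
$$A\,\mathcal S\,B\equiv B\vee\bigl(A\wedge\ominus(A\,\mathcal S\,B)\bigr).$$
Past-time subformulas count towards $t$ but not towards $k$.

**Theorem 23.** *If a formula $X$ of this language holds at the first position of every interval, then $\mathit{first}\supset X$ has a proof with $O(2^t)$ lines and at most $k$ inductions, or at most one induction if A6 is available.*

*Proof.* Call the existing coordinates of $S$ *forward*. Add a *backward* coordinate $\ominus Y$ for each subformula $\ominus Y$ and for each since-subformula $Y$. There are at most $t+1$ coordinates in all.

Given vertices $s,s'$ and a state $a$, evaluate the subformulas as in Theorem 22, reading each $\ominus Y$ from $s$ and using the unfolding law for *since*. There is an edge labelled $a$ from $s$ to $s'$ if two conditions hold:

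- The forward coordinates of $s$ agree with this evaluation.
- Each backward coordinate $\ominus Y$ of $s'$ equals the value of $Y$.

Now call a vertex real if it begins a path of one of two kinds:

- a nonempty finite path whose last vertex has all forward coordinates zero;
- an infinite path which, for each $j$, has infinitely many edges that do not postpone $j$.

A predecessor of a real vertex is real, and Lemma 7 follows directly by repeating a closed walk. Use the rank from Theorem 22.

Include the $O(t)$ relevant instances of the new axioms in $\Lambda$. Let $v$ satisfy $\Lambda$ and $\mathit{Fix}$. If $v$ falsifies $\mathit{more}$, then $v(S)$ has an edge to a vertex with zero forward coordinates, so $v(S)$ is real. If $v$ satisfies $\mathit{more}$, the first new axiom ensures an edge from $v(S)$ to $v(\bigcirc S)$ whose evaluation agrees with $v$. Lemma 9 therefore holds, and the rest of Section 5 proves $\neg\mathit{Bad}$ within the stated bounds.

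Finally, consider a real vertex whose backward coordinates are zero, and a path showing that it is real. By induction on subformulas, the evaluations along the path give the truth values on the interval of labels. The past-time cases follow by induction on the position. The future-time cases are as in Lemmas 6 and 7. Hence the vertex has coordinate 1 for $X$. Since $\Lambda\wedge\mathit{first}$ makes all backward coordinates zero, $\Lambda\wedge\neg\mathit{Bad}\supset(\mathit{first}\supset X)$ is a tautology. ∎

## 9 Discussion

Our proofs apply $\mathrm{Ind}(Y)$ only after $Y\supset\odot Y$ has been proved. The results on inductions therefore also hold when the axiom is replaced by the rule which infers $Y\supset\Box Y$ from $Y\supset\odot Y$. The lower bounds transfer because one instance of the axiom simulates one use of the rule.

The analysis in [8] reduces reasoning about infinite time to reasoning about finite time. Theorems 20 and 21 measure what infinite time costs in a proof: for formulas with $t$ temporal subformulas, it raises the worst-case number of lines from $\Theta(2^t/t)$ to $\Theta(2^t)$.

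Two limitations remain. The hard formulas of Section 7 have exponentially long Boolean parts, so they give no superpolynomial lower bound in terms of formula length. Also, we have not determined whether $k$ inductions are still necessary when the past-time axioms are available.
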